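\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Optimal multiple testing protocols and the welfare cost of deterrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator must deter harmful experiments without discouraging useful ones. Viviano, W\"uthrich, and Niehaus showed that separate $t$-tests with a common critical value do so when variances are equal, the researcher's payoff is linear, and both parties weight the treatments alike. We first determine the unique optimal critical values for arbitrary variances and weights. We then construct a protocol that is exactly maximin optimal and unbiased even under nonlinear payoffs, and whose welfare is uniformly close to that of the best common critical value chosen with knowledge of the effects. With $m$ independent, symmetric treatments, bounded effects, and fixed research costs, its worst-case welfare loss is of order $\sqrt{m\log m}$. No maximin protocol attains a smaller order. Every maximin protocol that tests the treatments separately, including Bonferroni, loses order $m$.

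\bigskip
\noindent\textbf{Keywords:} Bonferroni, compound decisions, maximin optimality, multiple treatments, research incentives

\bigskip
\noindent\textbf{JEL Codes:} C12, C44, D82
\end{abstract}

\section{Introduction}

The rules for testing hypotheses affect which experiments are run. A pharmaceutical company that seeks approval of a drug in many subgroups may find a trial profitable even if the drug is harmful, because some of the tests will reject by chance. A regulator can remove this incentive by making each test stricter, but stricter tests also withhold the drug from groups that it would help. How much welfare must the regulator give up in order to deter harmful trials?

Viviano, W\"uthrich, and Niehaus (2026; henceforth VWN) model this situation as a game between a planner and a researcher. An optimal protocol in their game has two properties. It is \emph{maximin}: the researcher never profits from an experiment that lowers expected welfare. It is also \emph{unbiased}: she breaks even whenever no treatment is harmful. Their main result (Proposition 4.1) is that separate $t$-tests with a common, cost-based critical value have both properties. With fixed costs, this gives the Bonferroni correction.

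That result assumes equal variances, a linear researcher payoff, and the same treatment weights for both parties. VWN pose the case of different weights as a question for future work. They handle unequal variances by having the planner require a balanced design, and for a threshold payoff they give size restrictions and some maximin protocols. Their optimality criterion is also silent on how much welfare a protocol delivers once the experiment is run.

This paper strengthens the result in two ways. First, we characterize optimal separate $t$-tests for arbitrary standard errors $\sigma_j$, welfare weights $w_j$, and private benefits $b_j$. Exactly one vector of critical values $(t_j)$ is optimal. It lets the researcher break even when all effects are zero, and it makes
\[
\frac{b_j}{w_j\sigma_j}\cdot\frac{\phi(t_j)}{1-\Phi(t_j)}
\]
the same for every treatment (Proposition \ref{prop:sep}).

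Second, and this is our main result, we show that linking the tests avoids most of the welfare cost of deterrence. Suppose that the experiment costs at most half of what the researcher earns if everything is approved. For any covariance matrix, any weights, and a general nonlinear payoff, we construct a protocol that is exactly maximin and unbiased. At every parameter value, its welfare is close to that of an oracle who knows the effects, ignores incentives, and picks the best common critical value (Proposition \ref{prop:main}). In the symmetric case with $m$ independent treatments, bounded effects, and fixed costs, the loss is of order $\sqrt{m\log m}$. This order is optimal among all maximin protocols, whereas separate tests lose order $m$ (Corollary \ref{cor:rate}).

Our work belongs to the literature on testing with strategic researchers, which includes Tetenov (2016), Bates et al.\ (2022), and Shi et al.\ (2024) for a single hypothesis. Chugg et al.\ (2026) consider many agents, each with one hypothesis, and combine deterrence of null agents with error control. Here, as in VWN, one researcher bundles treatments whose effects may have different signs, so that deterrence under the global null does not suffice to protect welfare.

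We also draw on compound decision theory (Robbins, 1951). The closest paper is Chen et al.\ (2025), who estimate the welfare of threshold rules using Stein's identity and the sinc kernel. They obtain total regret of order $\sqrt m$, up to logarithmic factors, for independent statistics and without incentive constraints. We borrow both estimation devices. That linking decisions can relax incentive constraints is the theme of Jackson and Sonnenschein (2007), in a Bayesian setting. The new steps here are a calibration that meets both incentive conditions exactly, and a screening statistic precise enough to give the sharp rate.

\section{Model}

\subsection{The researcher and the planner}

Fix an experiment with $m\ge2$ treatments. If the researcher runs it, she pays $C$ and generates $X\sim\mathcal N(\theta,\Sigma)$. The matrix $\Sigma$ is known and positive definite, with diagonal entries $\sigma_j^2$. The vector of effects $\theta\in\Theta=[-\bar\theta,\bar\theta]^m$, where $\bar\theta>0$, is known only to the researcher. The planner commits to a protocol, a measurable map $r:\R^m\to\{0,1\}^m$ that lists the approved treatments.

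\smallskip\noindent\textbf{The researcher's payoff.} Approvals are worth $p(r)$, where $p:\{0,1\}^m\to[0,B]$ is any function with $p(0)=0$ and $p(\one)=B$. We assume $0<C<B$ and write
\[
\alpha=C/B,\qquad \beta_r(\theta)=\E_\theta\,p(r(X))-C .
\]
This covers linear payoffs, payoffs that require at least one finding, and any other monotone payoff.

\smallskip\noindent\textbf{Welfare.} For weights $w_j>0$, let
\[
u_\theta(r)=\sum_j w_j\theta_jr_j,\qquad v_r(\theta)=\E_\theta\,u_\theta(r(X)).
\]
The researcher experiments if $\beta_r(\theta)>0$, and ties are broken in the planner's favor. Equilibrium welfare $V_r(\theta)$ therefore equals $v_r(\theta)$, $\max\{v_r(\theta),0\}$, or $0$, according to whether $\beta_r(\theta)$ is positive, zero, or negative.

\subsection{Notions of optimality}

We call $r$ \emph{maximin} if $v_r(\theta)\ge0$ for all $\theta\in\Theta$ with $\beta_r(\theta)>0$. We call it \emph{unbiased} if $\beta_r(\theta)\ge0$ for all $\theta\in\Theta$ with $\theta\ge0$, and \emph{optimal} if it has both properties.

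These are the conditions of Corollary 3.1 in VWN. By that corollary and their Proposition 3.3, a protocol that satisfies them for every available experiment is uniformly and design-robust globally optimal. That is, it maximizes worst-case welfare plus any nonnegatively weighted measure of experimentation on $\{\theta\ge0\}$, whatever menu of experiments the researcher faces. We can therefore work with one experiment at a time.

Our protocols satisfy a stronger form of the maximin property: for some $\nu>0$,
\begin{equation}\label{eq:align}
v_r(\theta)\ge\nu\,\beta_r(\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
This inequality can be integrated against any prior. Expected welfare is thus nonnegative also when the researcher experiments on the basis of imperfect information, as in Section 5.1 of VWN.

Throughout, $\bP=1-\Phi$, $z_\alpha=\bP^{-1}(\alpha)$, and $h=\phi/\bP$ is the normal hazard rate. We write
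\[
Z_j=X_j/\sigma_j,\qquad \mu_j=\theta_j/\sigma_j,\qquad c_j=w_j\sigma_j,\qquad M=\bar\theta/\min_j\sigma_j .
\]

\section{Optimal separate tests}

\begin{ass}[Linear payoff]\label{ass:lin}
$p(r)=\sum_jb_jr_j$, with $b_j>0$ for all $j$.
\end{ass}

No relation is imposed among $b_j$, $w_j$, and $\sigma_j$.

\begin{prop}[Optimal critical values]\label{prop:sep}
Let Assumption \ref{ass:lin} hold, and let $r_j=1\{Z_j\ge t_j\}$ with $(t_j)\in\R^m$. Then $r$ is optimal if and only if $\sum_jb_j\bP(t_j)=C$ and, for some $\nu>0$,
\begin{equation}\label{eq:hazard}
\nu\,b_j\,h(t_j)=w_j\sigma_j\qquad\text{for all }j .
\end{equation}
Exactly one vector $(t_j)$ meets these conditions, and it satisfies \eqref{eq:align}. A vector that satisfies \eqref{eq:hazard} is maximin if and only if $\sum_jb_j\bP(t_j)\le C$.
\end{prop}
\begin{proof}See Appendix \ref{app:sep}.\end{proof}

The common critical value $z_\alpha$ of VWN is therefore optimal if and only if $w_j\sigma_j/b_j$ does not depend on $j$. Their assumptions imply this condition. When it fails, there are effects of mixed signs at which $z_\alpha$ makes a harmful experiment profitable.

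\begin{exmp}[Unequal precision]
Take two equally weighted treatments with $b_1=b_2=1$ and $C=0.05$. With equal variances, both critical values are $1.96$. If $\sigma_2=2\sigma_1$, they are approximately $1.65$ and $3.90$, so that the noisier treatment is very hard to approve.\qed
\end{exmp}

\begin{rem}[Non-normal statistics]
Suppose that test $j$ rejects with a probability $P_j(\theta_j)$ that is positive and log-concave, with a positive derivative. The same proof shows that the tests are optimal if and only if $\sum_jb_jP_j(0)=C$ and $\nu b_jP_j'(0)=w_jP_j(0)$ for all $j$ and some $\nu>0$. The dependence between the tests is unrestricted.\qed
\end{rem}

\section{Optimal protocols that link the tests}

\subsection{A welfare benchmark}

Separate tests with a common critical value $t$ yield expected welfare
\[
W_\theta(t)=\sum_jc_j\mu_j\bP(t-\mu_j).
\]
Our benchmark is $W^*(\theta)=\sup_{t\in[-\infty,\infty]}W_\theta(t)$, in which $t$ may depend on $\theta$ and is subject to no incentive constraint. It is at least the welfare of Bonferroni tests, of unadjusted tests at any level, and of approving every treatment with a positive estimate. For $\theta\ge0$ it equals first-best welfare $w^\top\theta$.

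Let $\Lambda$ be the largest eigenvalue of the correlation matrix of $X$. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of the covariance matrix $\Omega$ of $(w_jX_j)_j$. Define
\[
s=\Big(\Lambda\sum_jc_j^2\Big)^{1/2},\qquad N=\frac{2m\chi}{\alpha},\qquad \kappa=1+\min\{M,\sqrt{\log m}\}.
\]
For independent statistics, $s$ is the standard error of the estimated total effect $w^\top X$.

\begin{ass}[Costs]\label{ass:cost}
$\alpha\le1/2$.
\end{ass}

In the setting of VWN, this says that their $t$-tests have level at most $1/2$.

\subsection{Exact optimality with a welfare guarantee}

\begin{prop}[Optimal protocols with near-oracle welfare]\label{prop:main}
Let Assumption \ref{ass:cost} hold. For every $p$, $w$, and $\Sigma$, there is a nonrandomized protocol $r$ that is unbiased, satisfies \eqref{eq:align}, and has
\begin{equation}\label{eq:main}
v_r(\theta)\ge W^*(\theta)-K\kappa\,s\sqrt{\log N}\qquad\text{for all }\theta\in\Theta,
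\end{equation}
where $K$ is a universal constant. If every nonempty set of approvals is worth at least $2C$, then \eqref{eq:main} also holds with $V_r$ in place of $v_r$.
\end{prop}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Proposition \ref{prop:main} delivers the optimality properties of the VWN tests without linear payoffs, common weights, or equal variances. It also adds a welfare guarantee that holds whatever the signs of the effects. Even for arbitrarily large effects, the loss is at most a constant times $s\log N$.

The protocol starts by asking whether selective approval is clearly better than both approving everything and approving nothing. If so, it chooses a critical value from the data. If not, it approves either all treatments or none, using a slight modification of the level-$\alpha$ test based on $w^\top X$. The multiplicity penalty is thus paid once, on an aggregate statistic.

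The main difficulty is that the incentive conditions leave no slack at $\theta=0$. The researcher must break even there exactly, and the gradients of her payoff and of welfare must be proportional. An arbitrarily small chance of selective approval can upset these equalities. Lemma \ref{lem:cal} restores them by a fixed-point argument and shows that the incentive conditions then hold on all of $\Theta$.

\subsection{The smallest possible loss}

\begin{prop}[Lower bounds]\label{prop:lower}
Let Assumption \ref{ass:cost} hold. Suppose that $w_j=1$, $\sigma_j=\sigma$, $p(r)=b\sum_jr_j$, and that all pairwise correlations are equal and nonnegative. Let $r$ be maximin.
\begin{enumerate}
\item[(i)] If $sz_\alpha\le m\bar\theta$, then $\sup_{\theta\in\Theta,\,\theta\ge0}\{W^*(\theta)-V_r(\theta)\}\ge sz_\alpha/2$.
\item[(ii)] If each $r_j$ depends only on $X_j$, the same supremum is at least
$m\sigma\max_{0\le x\le M}x\,\Phi(z_\alpha-x)$.
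\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{cor}[The welfare cost of deterrence]\label{cor:rate}
Let $w_j=1$, $\Sigma=\sigma^2I$, and $p(r)=b\sum_jr_j$. Let $m\to\infty$ with $\sigma$ and $\bar\theta$ fixed and $1/m\le C/b\le\sqrt m$. Then
\[
\inf_{r\text{ optimal}}\ \sup_{\theta\in\Theta}\{W^*(\theta)-V_r(\theta)\}\asymp\sqrt{m\log m},
\]
and the same holds for the infimum over maximin protocols. Over maximin protocols in which each $r_j$ depends only on $X_j$, the infimum is $(1-o(1))\,m\bar\theta$.
\end{cor}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Corollary \ref{cor:rate} includes fixed costs, the case that rationalizes the Bonferroni correction. In its worst state, Bonferroni forgoes almost all attainable welfare. A linked protocol meets the same incentive conditions with a loss per treatment that vanishes uniformly in $\theta$.

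\begin{rem}[Scope]
The bounds match in the setting of Corollary \ref{cor:rate}. We do not claim that the dependence of \eqref{eq:main} on $M$, $\Lambda$, or $\chi$ is sharp. Welfare is compared within a given experiment, so the comparison does not account for changes in the researcher's choice of design. The constants in the construction are large, and it would need numerical tuning to be useful at small $m$.\qed
\end{rem}

\section{Extension to large variable costs}

If costs grow in proportion to $m$, as in the clinical-trial calibration of VWN, the oracle's critical value may approve too few treatments for the researcher to break even. A natural benchmark for equilibrium welfare is then
\[
V^\circ(\theta)=\max\Big\{0,\ \sup\Big\{W_\theta(t):\ \sum_jb_j\bP(t-\mu_j)\ge C\Big\}\Big\},
\]
the largest equilibrium welfare attainable at $\theta$ with a common critical value.

\begin{prop}[Equilibrium welfare under variable costs]\label{prop:ext}
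Let Assumptions \ref{ass:lin} and \ref{ass:cost} hold, and suppose that $w_j\sigma_j/b_j$ does not depend on $j$. There is a nonrandomized unbiased protocol that satisfies \eqref{eq:align} and, for a universal constant $K$,
\[
V_r(\theta)\ge V^\circ(\theta)-K(1+M)\,s\log(N+M)\qquad\text{for all }\theta\in\Theta .
\]
\end{prop}
\begin{proof}See Appendix \ref{app:ext}.\end{proof}

Consider independent, symmetric treatments with $\alpha$, $\sigma$, and $\bar\theta$ fixed. This protocol never falls short of the VWN tests by more than $O(\sqrt m\log m)$. Since $V^\circ=W^*$ on $\{\theta\ge0\}$, Proposition \ref{prop:lower}(ii) shows that in some states it improves on them by order $m$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.

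Bates, S., M. I. Jordan, M. Sklar, and J. A. Soloff (2022). Principal-agent hypothesis testing. arXiv:2205.06812.

Chen, J., L. Lei, T. Sudijono, L. Sun, and T. Xie (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.

Chugg, B., M. I. Jordan, and A. Ramdas (2026). Strategic multi-agent resource allocation via statistical contracts. arXiv:2610.18336.

Jackson, M. O. and H. F. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75, 241--257.

Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly} 104, 545--550.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}.

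Shi, F. C., S. Bates, and M. J. Wainwright (2024). Sharp results for hypothesis testing with risk-sensitive agents. arXiv:2412.16452.

Tetenov, A. (2016). An economic theory of statistical testing. cemmap Working Paper CWP50/16.

Viviano, D., K. W\"uthrich, and P. Niehaus (2026). A model of multiple hypothesis testing. arXiv:2104.13367 (first version April 2021).

\endgroup

\appendix
\section{Proofs}

We write $x^\pm=\max\{\pm x,0\}$, $\omega=\sqrt{\log m}$, and $s_0=(w^\top\Sigma w)^{1/2}$. The $L^n$ norm of a random variable is $\|\cdot\|_n$. The letters $K$ and $k$ denote universal positive constants that may change from line to line. Under Assumption \ref{ass:cost} we have $N\ge4m\ge8$, so numerical constants and fixed powers of $m$ can be absorbed into $N^k$. Since $1\le\Lambda\le m$, $s^2=\Lambda\operatorname{tr}\Omega$, and $s_0^2=\one^\top\Omega\one$,
\begin{equation}\label{eq:scales}
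s_0\le s\le Ns_0,\qquad \max_jc_j\le s,\qquad\sum_jc_j\le\sqrt m\,s .
\end{equation}

We also note that every maximin protocol has $\beta_r(0)\le0$. Otherwise, by continuity, $\beta_r(\theta)>0$ at some $\theta$ with all entries negative. Some treatment is then approved with positive probability, so $v_r(\theta)<0$.

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

\noindent\textbf{``If'' direction.} As in VWN, the relevant property of the normal distribution is that $h$ is increasing. It makes $P_j(\theta_j)=\bP(t_j-\theta_j/\sigma_j)$ log-concave, so
\[
1-\frac{P_j(0)}{P_j(\theta_j)}\le\log\frac{P_j(\theta_j)}{P_j(0)}\le\frac{h(t_j)}{\sigma_j}\,\theta_j .
\]
Multiply by $\nu b_jP_j(\theta_j)$ and sum over $j$. Under \eqref{eq:hazard}, this gives $\nu\{\beta_r(\theta)-\beta_r(0)\}\le v_r(\theta)$. Hence \eqref{eq:align} holds whenever $\beta_r(0)=\sum_jb_j\bP(t_j)-C\le0$, a condition that is also necessary for the maximin property. If $\beta_r(0)=0$, then $r$ is unbiased because $\beta_r$ is increasing.

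\smallskip\noindent\textbf{``Only if'' direction.} An optimal protocol has $\beta_r(0)=v_r(0)=0$. The gradients $\nabla\beta_r(0)=(b_j\phi(t_j)/\sigma_j)_j$ and $\nabla v_r(0)=(w_j\bP(t_j))_j$ have positive entries. If \eqref{eq:hazard} fails, they are linearly independent. There is then a direction in which $\beta_r$ has a positive derivative and $v_r$ a negative one, contradicting the maximin property.

\smallskip\noindent\textbf{Existence and uniqueness.} The function $h$ is an increasing bijection from $\R$ to $(0,\infty)$, so \eqref{eq:hazard} defines $t_j(\nu)$. As $\nu$ ranges over $(0,\infty)$, the sum $\sum_jb_j\bP(t_j(\nu))$ increases strictly and continuously from $0$ to $B$. It equals $C$ exactly once.\qed

\subsection{Exact calibration}

The next lemma lets the planner use any rule on an event $G$, provided that $G$ is rare when no treatment is harmful and that the rule is beneficial on $G$ on average.

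\begin{lem}[Calibration]\label{lem:cal}
There is a universal constant $k_0$ with the following property. Let Assumption \ref{ass:cost} hold and put $\epsilon=N^{-k_0}$. Suppose that a Borel set $G\subset\R^m$ and a protocol $\tilde r$ satisfy
\begin{enumerate}
\item[(i)] $P_\theta(G)\le\epsilon^2$ for all $\theta\in\Theta$ with $\theta\ge0$;
\item[(ii)] $\E_\theta[1_G\{2s_0-u_\theta(\tilde r)\}]\le\epsilon s_0$ for all $\theta\in\Theta$.
\end{enumerate}
Then there is a set $A$ with
\begin{equation}\label{eq:A}
\{x:w^\top x\ge(z_\alpha+1)s_0\}\subset A\subset\{x:w^\top x\ge-s_0\}
\end{equation}
such that the protocol equal to $\tilde r$ on $G$, to $\one$ on $A\setminus G$, and to $0$ elsewhere is unbiased and satisfies \eqref{eq:align}.
\end{lem}

\begin{proof}
The exponents $k$ below do not depend on $k_0$, which is chosen last and sufficiently large.

\smallskip\noindent\textbf{Step 1: Coordinates.} Rescale so that $B=s_0=1$. The eigenvalues of $\Omega$ then lie in $[1/(m\chi),\chi/m]$. Choose an orthogonal matrix $O$ with $O\Sigma^{1/2}w=e_1$, and let $Y=O\Sigma^{-1/2}X\sim\mathcal N(\eta,I)$. Then $Y_1=w^\top X$ and $\eta_1=w^\top\theta$. We express all sets and functions in these coordinates, and write $\eta'=(\eta_2,\dots,\eta_m)$.

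We have $u_\theta(r)=\eta^\top\ell(r)$, where $\ell(r)=O\Sigma^{1/2}(w_jr_j)_j$ satisfies $\ell(\one)=e_1$ and $|\ell(r)|^2=r^\top\Omega r\le\chi$. If $\theta\ge0$, then $|\eta|^2\le m\chi\sum_j(w_j\theta_j)^2\le m\chi\,\eta_1^2$, and therefore
\begin{equation}\label{eq:cone}
\eta_1\ge|\eta|/N .
\end{equation}

For a measurable function $g$ with $|g|\le1$, the map $\eta\mapsto\E_\eta g(Y)$ has gradient norm at most $1$ and Hessian norm at most $2$. Moreover:

\smallskip
\noindent($*$) If $g$ vanishes outside a set $D$, then this map and its first two derivatives are bounded by $K\sqrt{P_0(D)}$ on $\{|\eta|\le1\}$.

\smallskip
\noindent To obtain ($*$), differentiate $\E_0[g(Y)e^{\eta^\top Y-|\eta|^2/2}]$ along unit vectors and apply the Cauchy--Schwarz inequality.

\smallskip\noindent\textbf{Step 2: A reference test that is strictly unbiased.} Let $R=\sqrt{2\log N}$ and $0<\delta\le1/8$. Define
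\[
A_0=\{y:y_1\ge z+\delta\}\cup\Big\{y:y_1\ge z,\ \max_{i\ge2}|y_i|\le R\Big\},
\]
where $z\in[z_\alpha-\delta,z_\alpha]$ is chosen so that $P_0(A_0)=\alpha$. Put
\[
f(x)=\Phi(R-x)-\Phi(-R-x),\quad \psi(\eta')=\prod_{i\ge2}f(\eta_i),\quad d(x)=\Phi(z+\delta-x)-\Phi(z-x).
\]
Then $Q(\eta):=P_\eta(A_0)=\bP(z+\delta-\eta_1)+d(\eta_1)\psi(\eta')$. With $q(x)=Q(x,0,\dots,0)$,
\begin{equation}\label{eq:Q}
Q(\eta)=q(\eta_1)-d(\eta_1)\{\psi(0)-\psi(\eta')\},
\end{equation}
and $q'(x)=\psi(0)\phi(z-x)+(1-\psi(0))\phi(z+\delta-x)$.

Because $0\le z_\alpha\le R$, we have $q'\ge N^{-k}$ and $d\ge\delta N^{-k}$ on $[-1,1]$, with $k$ independent of $\delta$. Also $d\le\delta$ everywhere, and $\psi$ is $1$-Lipschitz with values in $[0,1]$. For $\theta\ge0$, \eqref{eq:cone} and \eqref{eq:Q} give $Q(\eta)-\alpha\ge(N^{-k-1}-\delta)\min\{1,|\eta|\}$. Fix $\delta=N^{-k-2}$ for this value of $k$. Then
\begin{equation}\label{eq:strict1}
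Q(\eta)-\alpha\ge N^{-k}\min\{1,|\eta|\}\qquad\text{whenever }\theta\ge0 .
\end{equation}

\smallskip\noindent\textbf{Step 3: The reference test is strictly maximin.} Since $(\log q')''\le-1+\delta^2/4$, the function $q$ is the distribution function of a log-concave density. It is therefore log-concave (Bagnoli and Bergstrom, 2005). Let $\nu_0=\alpha/q'(0)$. We have $\nu_0\ge\alpha\ge1/N$. Also $\nu_0\le1/h(-1/8)\le3/2$, because $1/\nu_0$ is a weighted average of $h(z)$ and $h(z+\delta)$.

Log-concavity gives $q(x)\le\alpha e^{x/\nu_0}$. We combine this with the inequality
\[
1-(1-y)^+e^y\ge\tfrac14\min\{1,y^2\}.
\]
It follows for $|y|\le1$ from $1-(1-y)e^y=y^2\int_0^1xe^{xy}dx$, and for $|y|>1$ by monotonicity. Define $F(\eta)=(\nu_0-\eta_1)^+Q(\eta)-\nu_0\alpha$. By \eqref{eq:Q},
\begin{equation}\label{eq:twoterms}
-F(\eta)\ge\frac{\nu_0\alpha}{4}\min\Big\{1,\frac{\eta_1^2}{\nu_0^2}\Big\}+(\nu_0-\eta_1)^+d(\eta_1)\{\psi(0)-\psi(\eta')\}.
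\end{equation}

The function $f$ is even and decreasing on $[0,\infty)$. On $[0,1]$,
\begin{equation}\label{eq:fprime}
-f'(x)=2\phi(R)e^{-x^2/2}\sinh(Rx)\ge x/(2N).
\end{equation}
Thus $f(x)\le f(0)\exp(-\min\{1,x^2\}/(4N))$ for all $x$. Since $f(0)\ge1-1/N$, we have $\psi(0)\ge3/4$, and hence $\psi(0)-\psi(\eta')\ge\min\{1,|\eta'|^2\}/(8N)$.

If $|\eta_1|\ge\nu_0/2$, the first term in \eqref{eq:twoterms} is at least $N^{-k}$. Otherwise that term is at least $N^{-k}\eta_1^2$, and $(\nu_0-\eta_1)d(\eta_1)\ge N^{-k}$. In both cases,
\begin{equation}\label{eq:strict2}
F(\eta)\le-N^{-k}\min\{1,|\eta|^2\}\qquad\text{for all }\eta\in\R^m .
\end{equation}

\smallskip\noindent\textbf{Step 4: Restoring the equalities at zero.} Let $\rho=\sqrt\epsilon$. For $a\in[-\rho,\rho]^m$, consider the protocol in the statement with $A=A_0-a$. This set satisfies \eqref{eq:A}, and $P_\eta(A)=Q(\eta+a)$. Denote the protocol's payoff and welfare by $\beta_a(\eta)$ and $v_a(\eta)$. Their values and gradients at $\eta=0$ are continuous in $a$, by dominated convergence. Condition (i) at $\theta=0$ and ($*$) give
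\[
|\beta_a(0)+\alpha-Q(a)|+|\nabla\beta_a(0)-\nabla Q(a)|+|\nabla v_a(0)-Q(a)e_1|\le N^k\epsilon .
\]
Since $\partial_1Q(0)=q'(0)\ge N^{-k}$, the ratio $\nu(a)=\partial_1v_a(0)/\partial_1\beta_a(0)$ is well defined and continuous, with $|\nu(a)-\nu_0|\le N^k\rho$. In particular, $1/(2N)\le\nu(a)\le2$. Define
\[
\Psi_1(a)=\beta_a(0),\qquad\Psi_i(a)=\frac{\partial_iv_a(0)}{\nu(a)}-\partial_i\beta_a(0)\quad(i\ge2).
\]
We have $0\le\psi(0)-\psi(a')\le|a'|^2\le m\epsilon$. So, up to errors of at most $N^k\epsilon$, the quantities $\Psi_1(a)$ and $\Psi_i(a)$ equal
\[
q(a_1)-q(0)\qquad\text{and}\qquad-d(a_1)f'(a_i)\prod_{l\ge2,\,l\ne i}f(a_l),
\]
respectively. On the face $a_i=\pm\rho$ of the cube, the $i$th of these expressions has sign $\pm$ and absolute value at least $N^{-k}\rho$. This uses the bounds on $q'$ and $d$ in Step 2, \eqref{eq:fprime}, and $\psi(a')\ge1/2$. Since $\epsilon=\rho^2$, the errors do not change the signs when $k_0$ is large.

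The Poincar\'e--Miranda theorem (Kulpa, 1997) states that a continuous map from a cube in $\R^m$ to $\R^m$ has a zero if, for every $i$, its $i$th coordinate is nonpositive on the lower $i$th face and nonnegative on the upper one. Fix a zero $a$ of $\Psi$, and write $r,\beta,v,\nu$ for the corresponding objects. With $L=\nu\beta-v$, we have
\begin{equation}\label{eq:exact}
\beta(0)=0,\qquad L(0)=0,\qquad\nabla L(0)=0 .
\end{equation}
It remains to prove, for $\theta\in\Theta$, that $L\le0$, and that $\beta\ge0$ when $\theta\ge0$.

\smallskip\noindent\textbf{Step 5: The region $|\eta|\le1$.} Let $L_0(\eta)=(\nu_0-\eta_1)Q(\eta)-\nu_0\alpha\le F(\eta)$. Since $L_0(0)=0$, \eqref{eq:strict2} implies $\nabla L_0(0)=0$.

The protocol $r$ differs from $1_{A_0}\one$ only on $D=G\cup(A\triangle A_0)$. The set $A_0$ is defined by $2m$ inequalities in single coordinates, so $P_0(D)\le\epsilon^2+2m\rho$. We can write
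\[
L-L_0=\nu(\beta+\alpha-Q)+(\nu-\nu_0)(Q-\alpha)-\eta^\top\E_\eta[\ell(r)-1_{A_0}e_1].
\]
By ($*$), both $|\nabla(\beta-Q)|$ and $\|\nabla^2(L-L_0)\|$ are at most $N^k\sqrt\rho$ on the unit ball. Taylor's theorem and \eqref{eq:exact} give
\[
\beta(\eta)\ge Q(\eta)-\alpha-N^k\sqrt\rho\,|\eta|,\qquad L(\eta)\le F(\eta)+N^k\sqrt\rho\,|\eta|^2 .
\]
For large $k_0$, both claims follow from \eqref{eq:strict1} and \eqref{eq:strict2}.

\smallskip\noindent\textbf{Step 6: The region $|\eta|>1$.} Using $\nu p\le2$ and condition (ii),
\[
L(\eta)=(\nu-\eta_1)P_\eta(A\setminus G)-\nu\alpha+\E_\eta[1_G\{\nu p(\tilde r)-u_\theta(\tilde r)\}]\le F(\eta+a)+N^k\rho .
\]
As $|\eta+a|\ge1/2$, this is negative for large $k_0$ by \eqref{eq:strict2}. If $\theta\ge0$, condition (i) gives $\beta(\eta)\ge Q(\eta+a)-\epsilon^2-\alpha\ge Q(\eta)-\alpha-N^k\rho$, which is positive by \eqref{eq:strict1}.
\end{proof}

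\subsection{Estimating welfare}

From now on we suppress $\theta$ in $W_\theta(t)$. Let $\xi_j=Z_j-\mu_j$.

\begin{lem}[Concentration]\label{lem:conc}
Suppose that $|f_j(x)-a_j|\le\gamma(1+|x|)$ for all $x$ and some constants $a_j$. Then, for all $n\ge1$,
\[
\Big\|\sum_jc_j\{f_j(\xi_j)-\E f_j(\xi_j)\}\Big\|_n\le K\gamma s\sqrt n .
\]
For $n\ge\log N$, a bound of the same form holds for the maximum of the absolute values of at most $N^2$ such sums.
\end{lem}
\begin{proof}
Each centered variable $\bar f_j=f_j(\xi_j)-\E f_j(\xi_j)$ is bounded in absolute value by $\gamma(3+|\xi_j|)$. It is therefore sub-Gaussian, with $\E e^{\lambda\bar f_j}\le e^{K\lambda^2\gamma^2}$ for all $\lambda$. Theorem 1(i) of Chen, Dafnis, and Paouris (2015) states that if a centered Gaussian vector $\xi$ has unit variances and covariance matrix at most $\Lambda I$, then
\[
\E\prod_jF_j(\xi_j)\le\prod_j\{\E F_j(\xi_j)^\Lambda\}^{1/\Lambda}
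\]
for nonnegative measurable $F_j$. Hence $\E\exp(\lambda\sum_jc_j\bar f_j)\le\exp(K\lambda^2\gamma^2s^2)$, which implies the moment bound. Taking a maximum costs a factor of at most $N^{2/n}\le e^2$.
\end{proof}

Let $U(t)=\sum_jc_j\mu_j1\{Z_j\ge t\}$ be realized welfare, so that $\E U(t)=W(t)$. Since $\E[Z_j1\{Z_j\ge t\}]=\mu_j\bP(t-\mu_j)+\phi(t-\mu_j)$, we estimate $W(t)$ by
\[
\widehat W(t)=\sum_jc_j\big[Z_j1\{Z_j\ge t\}-\mathsf k(Z_j-t)\big],\qquad \mathsf k(x)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{iyx}dy .
\]
This is a variant of the estimator of Chen et al.\ (2025). Define
\[
\cF=\sup_{t\in\R}\Big|\sum_jc_j\{\mathsf k(Z_j-t)-\phi(t-\mu_j)\}\Big| .
\]
By Fourier inversion, $|\E\,\mathsf k(Z_j-t)-\phi(t-\mu_j)|\le e^{-\omega^2/2}=m^{-1/2}$. Therefore
\[
\cF\le s+\frac1{2\pi}\int_{-\omega}^\omega\Big|\sum_jc_j(e^{iyZ_j}-\E e^{iyZ_j})\Big|dy .
\]
Minkowski's inequality and Lemma \ref{lem:conc} give the first bound below, and $|\mathsf k|\le\omega$ gives the second:
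\begin{equation}\label{eq:F}
\|\cF\|_n\le K(1+\omega)s\sqrt n,\qquad\cF\le(1+\omega)\sqrt m\,s .
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\noindent\textbf{Step 1: A grid of critical values.} Let $\cT=\{i\omega/m:i=-m,\dots,m\}$. For $t>\omega$,
\[
W(t)-W(\omega)\le\sum_jc_j\mu_j^-\bP(\omega+\mu_j^-)\le e^{-\omega^2/2}\sum_jc_j\le s .
\]
In the same way, $W(t)-W(-\omega)\le s$ for $t<-\omega$. On $[-\omega,\omega]$ we have $|W'|\le\phi(0)(\omega+1)\sqrt m\,s$, so $W$ varies by at most $s$ between adjacent grid points. Thus
\begin{equation}\label{eq:grid}
\max_{t\in\cT}W(t)\ge W^*(\theta)-2s .
\end{equation}

\smallskip\noindent\textbf{Step 2: A screening statistic.} We construct a statistic with lighter tails than $\widehat W$ that measures the gain from selective approval up to a constant factor.

The derivative of $\log\{\bP(t-\mu)/\bP(t)\}$ in $t$ is $h(t)-h(t-\mu)$, which has the sign of $\mu$. Consequently, $W(t)/\bP(t)$ is nondecreasing. For $t\ge0$, let $t^\sharp=t+1/(1+t)$. Since $h(x)\le1+x$ for $x\ge0$, we have $\bP(t^\sharp)/\bP(t)\ge e^{-3/2}>1/5$. It follows that
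\begin{equation}\label{eq:mono}
W(x')\ge\min\{W(x),W(x)/5\}\qquad\text{for }t\le x\le x'\le t^\sharp .
\end{equation}

For $t\in\cT_+=\cT\cap[0,\infty)$, define
\[
g_t(x)=\min\{1,(1+t)(x-t)^+\},\qquad H_t=\sum_jc_j\{Z_jg_t(Z_j)-g_t'(Z_j)\}.
\]
Gaussian integration by parts gives $\E H_t=\sum_jc_j\mu_j\E g_t(Z_j)$, which is the average of $W$ over $[t,t^\sharp]$. By \eqref{eq:mono},
\begin{equation}\label{eq:sandwich}
\E H_t\ge\min\{W(t),W(t)/5\},\qquad W(t^\sharp)\ge\min\{\E H_t,\E H_t/5\}.
\end{equation}
Let $T=(\max_{t\in\cT_+}H_t)^+$ and $\tau=(\max_{t\in\cT_+}\E H_t)^+$. If $t<0$ and $W(t)>0$, monotonicity of $W/\bP$ gives $W(0)\ge W(t)/2$. Together with \eqref{eq:grid} and \eqref{eq:sandwich}, this shows that $\tau\le W^*(\theta)\le10\tau+2s$.

Define $\check H_t$, $\check T$, and $\check\tau$ in the same way from $-Z$. Since $W_{-\theta}(t)=W_\theta(-t)-w^\top\theta$, we have $W^*(-\theta)=W^*(\theta)-w^\top\theta$. The screening statistic is $S=\min\{T,\check T\}$. Its nonrandom counterpart $\bar S=\min\{\tau,\check\tau\}$ satisfies
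\begin{equation}\label{eq:gain}
\bar S\le W^*(\theta)-(w^\top\theta)^+\le10\bar S+2s .
\end{equation}

\smallskip\noindent\textbf{Step 3: Sampling error.} Let $\cE$ be the largest absolute deviation from the mean among the variables
\[
w^\top X;\qquad U(t),\ \sum_jc_jZ_j1\{Z_j\ge t\}\quad(t\in\cT);\qquad U(t^\sharp),\ H_t,\ \check H_t\quad(t\in\cT_+).
\]
There are $7m+6\le N^2$ of them, and $|S-\bar S|\le\cE$. For $|t|\le\omega+1$,
\[
|\mu_j1\{Z_j\ge t\}-\mu_j^+|\le\min\{M,|t|+|\xi_j|\}\le\kappa+|\xi_j| .
\]
For $t\in\cT_+$, checking the ranges $Z_j\le t$, $t<Z_j<t^\sharp$, and $Z_j\ge t^\sharp$ gives
\[
|Z_jg_t(Z_j)-g_t'(Z_j)-Z_j^+|\le(1+2Z_j^+)1\{Z_j\le\omega+1\}\le1+2\kappa+2|\xi_j| .
\]
Hence every summand, divided by $c_j$, lies within $3(\kappa+|\xi_j|)$ of one of the constants $\mu_j$, $\mu_j^+$, $\mu_j^-$. Lemma \ref{lem:conc} applies with $\gamma=3\kappa$.

Let $n=k_1\log N$, where $k_1\ge2k_0+1$ is a universal constant fixed in Step 5. Let $\Delta=K_1\kappa s\sqrt n$. By Lemma \ref{lem:conc} and the first-moment case of \eqref{eq:F}, we can choose $K_1$ independently of $k_1$ so that
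\[
\Delta\ge\max\{e\|\cE\|_n,\ \E\cF,\ 2s,\ (z_\alpha+1)s_0\}\qquad\text{for all }\theta\in\Theta .
\]
Markov's inequality then gives
\begin{equation}\label{eq:tail}
\E\cE\le\Delta,\qquad P(\cE>\Delta)\le N^{-k_1},\qquad\E[\cE1\{\cE>\Delta\}]\le\Delta N^{-k_1}.
\end{equation}

\smallskip\noindent\textbf{Step 4: The rule used after screening.} Let $\hat t$ maximize $\widehat W$ over $\cT$, and let $\tilde t$ maximize $H_t$ over $\cT_+$, taking the smallest maximizer in each case. Put $G=\{S\ge50\Delta\}$. On $G$, define $\tilde r$ as follows.
\begin{enumerate}
\item[(a)] If $S\ge52\Delta$, approve the treatments with $Z_j\ge\hat t$.
\item[(b)] If $S<52\Delta$ and $w^\top X\ge10\Delta$, approve all treatments.
\item[(c)] Otherwise, approve the treatments with $Z_j\ge\tilde t^{\,\sharp}$.
\end{enumerate}

In case (a), we use $|\widehat W-W|\le\cE+\cF$ on $\cT$ and \eqref{eq:grid} to obtain
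\begin{equation}\label{eq:casea}
u_\theta(\tilde r)\ge W^*(\theta)-2s-3\cE-2\cF ,
\end{equation}
where $W^*(\theta)\ge\bar S\ge52\Delta-\cE$. In case (c), $H_{\tilde t}\ge50\Delta$, so \eqref{eq:sandwich} gives $W(\tilde t^{\,\sharp})\ge10\Delta-\cE$. In both (b) and (c), therefore,
\begin{equation}\label{eq:casebc}
u_\theta(\tilde r)\ge\max\{10\Delta,w^\top X\}-2\cE .
\end{equation}
Since $2s_0\le2s\le\Delta$, everywhere on $G$ we have
\begin{equation}\label{eq:onG}
2s_0-u_\theta(\tilde r)\le-9\Delta+4\cE+2\cF\,1\{S\ge52\Delta\}.
\end{equation}

\smallskip\noindent\textbf{Step 5: Incentives.} We verify the conditions of Lemma \ref{lem:cal}. If $\theta\ge0$, then $W^*(\theta)=w^\top\theta$, and \eqref{eq:gain} gives $\bar S=0$. Hence $G\subset\{\cE>\Delta\}$, and (i) follows from \eqref{eq:tail}.

For (ii), suppose first that $\bar S<51\Delta$. On $\{\cE\le\Delta\}$ we have $S<52\Delta$, so the right side of \eqref{eq:onG} is negative. By \eqref{eq:F} and \eqref{eq:tail}, the expectation in (ii) is at most
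\[
\{4\Delta+2(1+\omega)\sqrt m\,s\}N^{-k_1}\le\sqrt{k_1}\,N^{k-k_1}s_0 ,
\]
where we used \eqref{eq:scales} and $\kappa\le1+\omega$. We fix $k_1$ so large that this is at most $\epsilon s_0$.

Suppose instead that $\bar S\ge51\Delta$. Then $P(G)\ge P(\cE\le\Delta)\ge2/3$. By \eqref{eq:onG}, the expectation in (ii) is at most $-6\Delta+4\E\cE+2\E\cF\le0$.

Lemma \ref{lem:cal} now provides an unbiased protocol $r$ that satisfies \eqref{eq:align} and equals $\tilde r$ on $G$.

\smallskip\noindent\textbf{Step 6: Welfare.} Outside $G$, \eqref{eq:A} implies $u_\theta(r)\ge(w^\top X)^+-\Delta-\cE$. Combining this with \eqref{eq:casebc}, we have $u_\theta(r)\ge(w^\top\theta)^+-\Delta-3\cE$ whenever $S<52\Delta$. On the same event, \eqref{eq:gain} gives $W^*(\theta)-(w^\top\theta)^+\le521\Delta+10\cE$. When $S\ge52\Delta$, \eqref{eq:casea} applies. In all cases,
\begin{equation}\label{eq:path}
u_\theta(r)\ge W^*(\theta)-522\Delta-13\cE-2\cF .
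\end{equation}
Taking expectations yields $v_r(\theta)\ge W^*(\theta)-537\Delta$, which is \eqref{eq:main}.

Finally, suppose that every nonempty set of approvals is worth at least $2C$. If $W^*(\theta)>600\Delta$, then \eqref{eq:path} gives $P(r=0)\le P(13\cE+2\cF>78\Delta)\le15/78$. Hence $\beta_r(\theta)>0$ and $V_r(\theta)=v_r(\theta)$. If $W^*(\theta)\le600\Delta$, the bound follows from $V_r(\theta)\ge0$.\qed

\subsection{Proofs of Proposition \ref{prop:lower} and Corollary \ref{cor:rate}}\label{app:lower}

\noindent\textbf{Proposition \ref{prop:lower}.} Let $\bar r=m^{-1}\sum_jr_j$. Since $\beta_r(0)\le0$, the function $\bar r$ is a randomized test of $\theta=0$ with size at most $\alpha$. At $\theta=y\one$ with $y\ge0$,
\[
W^*(\theta)-V_r(\theta)\ge my\,(1-\E_\theta\bar r).
\]
For (i), note that $\one$ is a leading eigenvector of $\Sigma$, so $\one^\top\Sigma^{-1}\one=m^2/s^2$. With $y=sz_\alpha/m$ we have $\theta^\top\Sigma^{-1}\theta=z_\alpha^2$, and the Neyman--Pearson lemma gives $\E_\theta\bar r\le1/2$.

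For (ii), take $y=\sigma x$. The function $z\mapsto m^{-1}\sum_jr_j(\sigma z)$ is a test of size at most $\alpha$ based on one standard normal observation. Its power against $\mathcal N(x,1)$ equals $\E_\theta\bar r$. By the Neyman--Pearson lemma, this is at most $\Phi(x-z_\alpha)$.\qed

\medskip\noindent\textbf{Corollary \ref{cor:rate}.} Here $s=\sigma\sqrt m$, $\chi=1$, $\kappa\le1+M$, and $m^{-2}\le\alpha\le m^{-1/2}$. Thus $\log N\asymp z_\alpha^2\asymp\log m$.

If the researcher does not experiment, the expected number of approvals is at most $C/b$, so $v_r(\theta)\le\bar\theta C/b$. Hence $V_r\ge v_r-\bar\theta\sqrt m$ for every protocol, and Proposition \ref{prop:main} gives the upper bound. Proposition \ref{prop:lower}(i) gives the lower bound. The last claim follows from Proposition \ref{prop:lower}(ii) with $x=M$, since $z_\alpha\to\infty$ and $W^*-V_r\le m\bar\theta$ for maximin $r$.\qed

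\subsection{Proof of Proposition \ref{prop:ext}}\label{app:ext}

Rescale payoffs and costs so that $b_j=c_j$, and let $\Pi(t)=\sum_jc_j1\{Z_j\ge t\}$.

\smallskip\noindent\textbf{Step 1: Uniform sampling error.} Define
\[
\cD=\sup_{t\in\R}\big\{|\widehat W(t)-W(t)|+|U(t)-W(t)|+(1+M)|\Pi(t)-\E\Pi(t)|\big\}.
\]
Letting $t\to-\infty$ shows that $|w^\top(X-\theta)|\le\cD$.

The variable $\cD$ is at most $\cF$ plus the maximal deviations from their means of five processes $\sum_jc_j\zeta_j1\{Z_j\ge t\}$, with $\zeta_j$ equal to $Z_j^+$, $Z_j^-$, $\mu_j^+$, $\mu_j^-$, or $1+M$. Each process is nonincreasing in $t$ and has a continuous mean with values in $[0,(1+M)\sqrt m\,s]$. For each, choose $m+1$ points, including $\pm\infty$, at which the mean is equally spaced. By monotonicity, the maximal deviation exceeds the largest deviation at these points by at most $(1+M)s$. Lemma \ref{lem:conc} and \eqref{eq:F} therefore give
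\[
\|\cD\|_n\le K(1+M+\omega)s\sqrt n\qquad\text{for }n\ge\log N .
\]

Take $n=k_1\log(N+M)$ and $\Delta=K_1(1+M+\omega)s\sqrt n$. Choose first $K_1$ and then $k_1$ to be large universal constants. By Markov's inequality and \eqref{eq:scales}, we can ensure that
\[
\Delta\ge\max\{2(1+M)s,\ (z_\alpha+1)s_0\},\qquad P(\cD>\Delta)\le\min\{\epsilon^2,N^{-1}\},
\]
and $\E[\cD1\{\cD>\Delta\}]\le\epsilon s_0$, with $\epsilon$ as in Lemma \ref{lem:cal}.

\smallskip\noindent\textbf{Step 2: The protocol.} Call a rational number $t$ eligible if $\Pi(t)\ge C-\Delta/(1+M)$. In a fixed enumeration of the rationals, let $\hat t$ be the first eligible one at which $\widehat W$ is within $\Delta$ of its supremum over eligible values.

Let $\tilde r$ approve the treatments with $Z_j\ge\hat t$, and then add others in index order until the payoff reaches $C'=\min\{B,C+s\}$. The added treatments have total weight $\sum c_j\le\Delta/(1+M)+2s\le2\Delta/(1+M)$. Hence
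\begin{equation}\label{eq:ext}
u_\theta(\tilde r)\ge\widehat W(\hat t)-\cD-2\Delta .
\end{equation}

Let $G=\{\widehat W(\hat t)\ge(w^\top X)^++4\Delta\}$. If $\theta\ge0$, then $\widehat W(\hat t)\le w^\top X+2\cD$, so $G\subset\{\cD>\Delta\}$. For any $\theta\in\Theta$, \eqref{eq:ext} gives $2s_0-u_\theta(\tilde r)\le\cD-\Delta$ on $G$. Both conditions of Lemma \ref{lem:cal} follow. Let $r$ be the resulting protocol.

\smallskip\noindent\textbf{Step 3: Equilibrium welfare.} Since $V_r\ge0$, we may assume that $V^\circ(\theta)\ge7\Delta$. On $\{\cD\le\Delta\}$, every rational in the half-line $\{t:\E\Pi(t)\ge C\}$ is eligible. By continuity of $W$, it follows that $\widehat W(\hat t)\ge V^\circ(\theta)-2\Delta$.

If $G$ occurs, \eqref{eq:ext} applies. If it does not, then $w^\top X>V^\circ(\theta)-6\Delta\ge\Delta$, and \eqref{eq:A} shows that all treatments are approved. In either case,
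\[
p(r)\ge C'\quad\text{and}\quad u_\theta(r)\ge V^\circ(\theta)-7\Delta\qquad\text{on }\{\cD\le\Delta\}.
\]
Because $2C\le B\le\sqrt m\,s$, we have $C'\ge(1+m^{-1/2})C$. Thus $\E p(r)\ge(1-N^{-1})C'>C$, and the researcher experiments. The event $\{\cD>\Delta\}$ adds at most $2M\sqrt m\,s/N\le\Delta$ to the expected loss. Therefore $V_r(\theta)\ge V^\circ(\theta)-8\Delta$, and $\Delta\le K(1+M)s\log(N+M)$.\qed

\end{document}
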